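# A Square Root Law for the Metropolis Algorithm on Groups and Homogeneous Graphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Simple random walk on a connected vertex transitive graph with $N$ vertices, degree $k$ and diameter $D$ is thinned by the Metropolis rule, so that its stationary distribution falls off like $\theta^{\text{distance}}$ from a root. We show that the relaxation time is at most $\min(\theta^{-(D+1)/2},\sqrt N)$ times a polynomial in $k$ and $D$. Comparison of Dirichlet forms gives only $\theta^{-D}$. Cayley graphs of bounded degree show that both square roots are best possible, the first at every fixed $\theta<1$ and the second at suitable $\theta$. The first exponent is also best possible for abelian groups with $O(D)$ generators. Finally, for each fixed $\theta<1$ we give walks on $\mathbb Z_2^n$, with relaxation time $O(D)$ and polynomially many generators, whose thinned versions need time exponential in $D$ even when started at the identity.

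## 1. Introduction

Let $X$ be a finite group with a symmetric generating set or, more generally, the vertex set of a finite connected vertex transitive graph. Write $N$ for the number of vertices, $k$ for the degree, $D$ for the diameter, and $|x|$ for the distance from $x$ to a fixed root. For $0<\theta\le1$, the Metropolis algorithm converts simple random walk into a chain with stationary distribution proportional to $\theta^{|x|}$. Let $\gamma(\theta)$ be its spectral gap. This paper determines how small $\gamma(\theta)$ can be.

The question comes from Diaconis and Hanlon (1992). They found eigenvalues for the thinned walks on the cube and on the symmetric group, and these are linear in $\theta$. They also noted that their general comparison lemma loses an exponential factor. In the present setting that lemma gives

$$\gamma(\theta)\ge\theta^D\gamma(1).\tag{1.1}$$

Their examples suggest that a homogeneous walk, thinned by its own distance function, might never be slowed by much. Further examples point the same way. Jiang (2015) proved cutoff for the transposition chain started at the identity, and Diaconis and Ram (2000) analyzed systematic scans on Coxeter groups weighted by length. Geometric bounds for other special families appear in Diaconis and Saloff-Coste (1998) and Saloff-Coste and Uluatam (2022). We know of no earlier bound that improves the exponential rate in (1.1) for all homogeneous graphs.

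It turns out that exactly half of the exponent can be saved. Our main result, proved in section 4, is that every connected vertex transitive graph satisfies

$$\gamma(\theta)\ge\frac{\theta^{(D+1)/2}}{1560\,kD^2}\qquad\text{and}\qquad\gamma(\theta)\ge\frac1{kD^{3/2}\sqrt N}\qquad(0<\theta\le 1).\tag{1.2}$$

The first bound uses inversion in the automorphism group and a counting argument from additive combinatorics. Homogeneity is needed: for general regular graphs the exponent in (1.1) cannot be improved.

Section 2 sets up the chain and proves two lemmas. Section 3 treats a simple example of bounded degree, built from a lamplighter group. With a suitable number of lamp colors, it attains the first bound in (1.2) at any fixed $\theta$, up to a power of $D$. In the same sense it attains the second bound with $k=4$ and $\theta=1/\sqrt2$.

The generating sets used by Diaconis and Hanlon are invariant under conjugation, and one might hope that this explains their rapid mixing. Section 5 shows that even commutativity does not suffice. There are exponentially slow examples on $\mathbb Z_2^n$ at every fixed $\theta<1$, and the exponent $D/2$ is sharp among abelian groups.

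## 2. The thinned chain and its Dirichlet form

This section collects the notation and the two tools needed for the lower bounds. Graphs are simple and have at least two vertices unless we say otherwise. We write $\#A$ for the size of a set $A$.

Call the root $o$, and put
$$w(x)=\theta^{|x|},\qquad Z=w(X),\qquad \pi=w/Z.$$
From $x$, the Metropolis chain $M$ proposes a uniformly chosen neighbor $y$. It accepts with probability $\theta$ if $|y|>|x|$, and with probability one otherwise. The chain is reversible for $\pi$, with Dirichlet form

$$\mathcal E(f,f)=\frac1{2kZ}\sum_{(x,y)}\min\{w(x),w(y)\}\,(f(x)-f(y))^2.\tag{2.1}$$

The sum is over the $kN$ *arcs*, that is, ordered pairs of adjacent vertices. The gap $\gamma(\theta)$ is one minus the second largest eigenvalue of $M$. It equals the minimum of $\mathcal E(f,f)/\operatorname{Var}_\pi f$ over nonconstant $f$, and its reciprocal is the relaxation time.

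Let $G$ be the automorphism group of the graph, and let $p$ be the smallest proportion of the arcs that form a single $G$-orbit. Then $p\ge1/k$. For arc transitive graphs, such as the cube and the transposition graph, $p=1$.

We lift everything to $G$ by writing $f(g)=f(go)$, $|g|=|go|$ and $w(g)=\theta^{|g|}$. Then $|g^{-1}|=|g|$ and $|gh|\le|g|+|h|$. The total weight is $W=w(G)=Z\,\#G/N$.

The first lemma is a weighted form of the translation argument behind the classical bound $\gamma(1)\ge p/D^2$; see Aldous (1987) and Diaconis and Saloff-Coste (1993).

**LEMMA 1.** *Given $f:X\to\mathbb R$, set $Q=2D^2W\mathcal E(f,f)/p$. For every $g\in G$,*

$$\theta^D\sum_{x\in G}(f(x)-f(xg))^2\le Q,\tag{2.2}$$

$$\theta^{|g|}\sum_{x\in G}w(x)(f(x)-f(xg))^2\le Q,\tag{2.3}$$

$$\sum_{x\in G}w(x)w(xg)(f(x)-f(xg))^2\le Q.\tag{2.4}$$

PROOF. Suppose $|s|=1$. As $z$ ranges over $G$, the arc $(zo,zso)$ covers one orbit evenly, taking each value at most $\#G/(pkN)$ times. So (2.1) gives

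$$\sum_{z\in G}\min\{w(z),w(zs)\}(f(z)-f(zs))^2\le 2W\mathcal E(f,f)/p.\tag{2.5}$$

Let $r=|g|$. If $r=0$, all three sums vanish. Otherwise choose $g_0=1,g_1,\dots,g_r=g$ so that the vertices $g_io$ form a geodesic. For each $x$,
$$|xg_i|\le|x|+i,\qquad |xg_i|\le|xg|+r-i,\qquad r\le|x|+|xg|.$$
Hence $|xg_i|$ is at most each of $D$, $|x|+r$ and $|x|+|xg|$. In each of (2.2)–(2.4), the coefficient of $(f(x)-f(xg))^2$ is therefore at most $\min_iw(xg_i)$. Now use
$$(f(x)-f(xg))^2\le r\sum_{i=1}^r(f(xg_{i-1})-f(xg_i))^2,$$
and apply (2.5) with $z=xg_{i-1}$ and $s=g_{i-1}^{-1}g_i$. $\square$

The second lemma is the standard truncation argument of Maz'ya (1985).

**LEMMA 2.** *Suppose $\mathcal E(f,f)\ge\kappa\,\pi\{f=1\}$ for every $f:X\to[0,1]$ with $\pi\{f=0\}\ge\frac12$. Then $\gamma(\theta)\ge\kappa/12$.*

PROOF. Let $h\ge0$ vanish on a set of mass at least $\frac12$. For $j\in\mathbb Z$, put $h_j=\min\{(h-2^j)_+,2^j\}$. These functions sum to $h$, and their increments along any edge have a common sign. Thus $\sum_j\mathcal E(h_j,h_j)\le\mathcal E(h,h)$. The hypothesis gives $\mathcal E(h_j,h_j)\ge\kappa4^j\pi\{h\ge2^{j+1}\}$. Since
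$$h^2\le12\sum_j4^j\,\mathbf 1\{h\ge2^{j+1}\},$$
we get $\kappa\,\pi(h^2)\le12\,\mathcal E(h,h)$.

For arbitrary $f$ with median $m$, apply this to $(f-m)_+$ and $(f-m)_-$ and add. The two Dirichlet forms sum to at most $\mathcal E(f,f)$. $\square$

## 3. A simple example: a lamplighter on a long cycle

Fix integers $q,a\ge2$. The vertices are the pairs $(t,b)$, where $t\in\mathbb Z_{4a}$ is a position and $b=(b_i)_{i\in\mathbb Z_a}$ is a row of lamps with colors in $\mathbb Z_q$. Join $(t,b)$ to $(t+1,b')$ when $b$ and $b'$ agree outside the coordinate $t\bmod a$. The root is $(0,0)$. This is a Cayley graph of $\mathbb Z_q^a\rtimes\mathbb Z_{4a}$, with $k=2q$ and $N=4aq^a$. For prime $q$ it belongs to the family studied by Praeger and Xu (1989).

The reflection $t\mapsto-t$, together with the relabeling $i\mapsto-1-i$ of the lamps, is an automorphism fixing the root. So is the map that adds $1$ to $b_0$ exactly when $1\le t\le a$. Together they act transitively on the neighbors of the root, so $p=1$.

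Lyons, Pemantle and Peres (1996) discovered that a bias toward the identity can push a lamplighter away from its starting position. Here the same effect creates two wells, at $t=\pm a$.

**THEOREM 1.** *This graph has $D=2a$ and $\gamma(1)\ge1/D^2$. For $q^{-1/2}\le\theta\le1$,*
$$\gamma(\theta)\le D^2\,\theta^{D/2}.$$
*In particular, $\gamma(q^{-1/2})\le\sqrt2\,D^{5/2}/\sqrt N$.*

PROOF. Let $F_t$ be the set of vertices at position $t$. Any $a$ consecutive steps in one direction can set all the lamps at will. Thus every vertex of $F_{\pm a}$ has length $a$. It follows that every vertex has length at most $2a$, with equality on $F_{2a}$. So $D=2a$, and $\gamma(1)\ge1/D^2$ is the classical bound.

Let $f=1$ where $0<t<2a$, let $f=-1$ where $-2a<t<0$, and let $f=0$ on $F_0\cup F_{2a}$. By reflection, $f$ has mean zero. Every edge on which $f$ changes meets $F_0\cup F_{2a}$. Hence

$$\gamma(\theta)\le\frac{w(F_0)+w(F_{2a})}{2w(F_a)}.\tag{3.1}$$

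We have $w(F_a)=(q\theta)^a$ and $w(F_{2a})=(q\theta^2)^a$.

A geodesic from the root to $F_0$ is too short to wind around the cycle. It therefore has length $2j$ for some $j\le a$, and its positions stay in one of the $j+1$ intervals $[-i,j-i]$, $0\le i\le j$. Only the $j$ lamps belonging to that interval can change. Since $q\theta^2\ge1$,
$$w(F_0)\le\sum_{j=0}^a(j+1)(q\theta^2)^j\le\binom{a+2}2(q\theta^2)^a.$$
Substituting in (3.1) gives $\gamma(\theta)\le4a^2\theta^a$. The last assertion follows from $q^a=N/(2D)$. $\square$

For instance, $q=2$ gives a Cayley graph of degree four with relaxation time $O(\log^2N)$. Thinning at $\theta=1/\sqrt2$ raises this to at least $\sqrt N$ divided by a power of $\log N$.

## 4. Lower bounds for all homogeneous graphs

We now show that the example of section 3 is essentially the worst possible.

**THEOREM 2.** *For every finite connected vertex transitive graph and every $0<\theta\le1$,*

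$$\gamma(\theta)\ge\frac{p\,\theta^{(D+1)/2}}{1560\,D^2},\tag{4.1}$$

$$\gamma(\theta)\ge\max\Big\{\frac{pZ}{ND^2},\ \frac1{kDZ}\Big\}\ge\frac1{kD^{3/2}\sqrt N}.\tag{4.2}$$

PROOF OF (4.2). Summing (2.4) over $g\in G$ gives $2W^2\operatorname{Var}_\pi f\le Q\,\#G$. This is the first term in the maximum.

The second term comes from the path method of Diaconis and Stroock (1991). Fix a spanning tree of geodesics from $o$, and let $v'$ be the parent of $v$. By transitivity, the descendants of $v$, including $v$ itself, have total mass at most $\pi(v)\sum_x\theta^{d(v,x)}=Z\pi(v)$. Hence
$$\operatorname{Var}_\pi f\le\sum_x\pi(x)(f(x)-f(o))^2\le DZ\sum_{v\ne o}\pi(v)(f(v)-f(v'))^2\le kDZ\,\mathcal E(f,f).$$
The last inequality in (4.2) follows by taking the geometric mean of the two terms and using $p\ge1/k$. $\square$

The idea behind (4.1) is the following. A function with very small Dirichlet form is nearly constant outside a small set $T$. If $x$ lies deep inside $T$ and $y$ is short, then usually $xy\in T$, so there are few such products. Thus a few translations connect the points $x^{-1}$ to the points $y$, and (2.4) forces $f(x^{-1})$ to be near $f(y)$. This cannot hold both where $f(y)=0$ and where $f(y)=1$.

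PROOF OF (4.1). The case $\theta=1$ is contained in (4.2), so let $\theta<1$. Take $f$ as in Lemma 2 and lift it to $G$. Put
$$A=\{f=1\},\qquad B=\{f=0\},\qquad m=w(A).$$
We may assume $m>0$. Then $Q>0$ and $m\le W/2\le w(B)$.

Let $\varepsilon=1/65$. We will show that $Q>\varepsilon\theta^{(D+1)/2}m$. This is the hypothesis of Lemma 2 with $\kappa=p\theta^{(D+1)/2}/(130D^2)$, so it proves (4.1). Suppose instead that

$$Q\le\varepsilon\,\theta^{(D+1)/2}m.\tag{4.3}$$

*Step 1: the exceptional set.* Let $\bar f$ be the unweighted average of $f$ over $G$, and let $T=\{x:|f(x)-\bar f|\ge\frac14\}$. Averaging (2.2) over $g$ gives $2\sum_x(f(x)-\bar f)^2\le\theta^{-D}Q$. Thus $\#T\le8\theta^{-D}Q$, and

$$Q\,\#T\le8\varepsilon^2\theta m^2.\tag{4.4}$$

On at least one of $A$ and $B$ we have $|f-\bar f|\ge\frac12$. Call this set $U$, and put $u=w(U)$. Then $U\subset T$ and $u\ge m$.

Let $\rho$ be the largest integer with $\theta^\rho\ge64Q/u$. By (4.3), $\rho\ge0$. By maximality, $\theta^{\rho}<64Q/(\theta u)$, so (4.4) gives

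$$\theta^\rho\,\#T\le512\,\varepsilon^2m.\tag{4.5}$$

*Step 2: inverses.* Split the points $x\in U$ according to whether $f(x^{-1})\le\frac12$. The heavier part is a set $U'$ with $w(U')\ge u/2$. For a suitable choice of $Y\in\{A,B\}$,

$$|f(x^{-1})-f(y)|\ge\tfrac12\qquad\text{for all }x\in U',\ y\in Y.\tag{4.6}$$

Suppose $|g|\le\rho$. If $x\in U$ and $xg\notin T$, then $|f(x)-f(xg)|\ge\frac14$. By (2.3), such $x$ have total weight at most $16\theta^{-\rho}Q\le u/4$. Therefore

$$w\{x\in U':xg\in T\}\ge u/4\qquad\text{whenever }|g|\le\rho.\tag{4.7}$$

Write $Y_0=\{y\in Y:|y|\le\rho\}$ and $Y_1=Y\setminus Y_0$. We show that both parts are light.

*Step 3: short elements.* Use (4.7), then (4.6) with $g=xy$, then (2.4):
$$\frac u4\,w(Y_0)\le\sum_{\substack{x\in U',\,y\in Y_0\\ xy\in T}}w(x)w(y)\le4\sum_{g\in T}\sum_{x\in G}w(x^{-1})w(x^{-1}g)\big(f(x^{-1})-f(x^{-1}g)\big)^2\le4Q\,\#T.$$
By (4.4), $w(Y_0)\le128\varepsilon^2m\le128\varepsilon^2w(Y)$.

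*Step 4: long elements.* If $Y=U$, then $Y_1\subset T$. In this case (4.5) gives $w(Y_1)\le\theta^\rho\#T\le512\varepsilon^2w(Y)$.

Suppose $Y\ne U$, so that $u\,w(Y)=w(A)w(B)\ge mW/2$. For each $y\in Y_1$, choose $g_y\in G$ so that $g_y^{-1}o$ is the point at distance $\rho$ from $o$ on a geodesic to $yo$. Then $|g_y|=\rho$ and $|g_yy|=|y|-\rho$. Hence
$$w(x)w(y)\le\theta^\rho\,w(xg_yy).$$
The map $(x,y)\mapsto(xg_y,\ xg_yy)$ is one to one, since its value determines $y$, then $g_y$, then $x$. This is the injection behind the triangle inequality of Ruzsa (1978). Sum over the pairs $x\in U'$, $y\in Y_1$ with $xg_y\in T$. By (4.7) and (4.5),
$$\frac u4\,w(Y_1)\le\theta^\rho\,\#T\cdot W\le512\varepsilon^2mW\le1024\,\varepsilon^2u\,w(Y).$$

In both cases $w(Y_1)\le4096\varepsilon^2w(Y)$. Adding Step 3 gives $w(Y)\le\frac{4224}{4225}w(Y)$, a contradiction. $\square$

REMARKS. 1. Fix $\theta<1$ and take $q\ge\theta^{-2}$ in Theorem 1. This shows that (4.1) is sharp up to a constant depending on $\theta$ and a factor $D^4$. In particular, consider all sequences of connected vertex transitive graphs with $D\to\infty$ and $\log k=o(D)$. The smallest possible value of $\liminf\gamma(\theta)^{1/D}$ is exactly $\sqrt\theta$.

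2. Without homogeneity, the exponent in (1.1) cannot be lowered. Modify section 3 to have only $r$ lamps, indexed by $t\bmod r$. Take $a=\ell r$, where $\ell$ and $q\ge\theta^{-\ell-1}$ are fixed. Attach four complete $q$-ary trees of depth $r$, with leaf sets $F_0,F_a,F_{2a},F_{-a}$. Merge the tops of the trees over $F_{\pm a}$ into the root $o$, and merge the other two tops into a vertex $o'$. Add loops to make the degree $2q+1$.

Every vertex lies on a geodesic from $o$ to $o'$, so $D=a+2r$. Join each tree vertex to its leftmost leaf. These paths use each leaf and each edge at most $r$ times, so the classical bound for the lamplighter part gives $\gamma(1)\ge c/D^3$ with $c=c(q)>0$.

Now extend the test function of (3.1) by $\pm1$ on the trees over $F_{\pm a}$, and by $0$ at $o$ and on the other two trees. This gives
$$\gamma(\theta)\le\frac{1+2q^r\theta^{a+r}}{2(q\theta)^r}\le2\theta^{a}=2\theta^{\ell D/(\ell+2)}.$$
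Here $\ell$ can be as large as we please.

## 5. Abelian groups

This section gives two commutative examples. In both, the number of generators is at most polynomial in $D$. Thus the slowness cannot be blamed on generators that are proposed exponentially rarely.

Both use expanders. Marcus, Spielman and Srivastava (2018, Theorem 1.1) prove that for every $a$ and every $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph with $a$ vertices on each side and all nontrivial eigenvalues at most $2\sqrt{\Delta-1}$ in absolute value. Call its sides $L,R$ and its edge set $E$. By the expander mixing lemma, the number of edges between $I\subset L$ and $J\subset R$ satisfies

$$\Big|e(I,J)-\frac{\Delta\,\#I\,\#J}a\Big|\le2\sqrt{\Delta\,\#I\,\#J}.\tag{5.1}$$

### 5.1 Slow mixing on $\mathbb Z_2^n$ from the identity.

The convergence theorems of Diaconis and Hanlon start at the identity, and a small gap alone does not rule out rapid mixing from there. The next result treats this starting point, with distance measured in total variation.

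**THEOREM 3.** *Fix $0<\theta<1$. There are constants $c,C>0$ and a sequence of Cayley graphs of groups $\mathbb Z_2^n$, with $D\to\infty$, $n\le CD\log D$ and $k\le D^C$, such that*
$$\gamma(1)\ge\frac1{2D},\qquad\gamma(\theta)\le e^{-cD},$$
*and*
$$\|M^s(0,\cdot)-\pi\|\ge\tfrac12-o(1)\qquad\text{uniformly for }s\le e^{cD}.$$

PROOF. *Construction.* Put $\eta=\theta/(1+\theta)$. Fix $\alpha\in(\eta,\frac12)$ and an integer $\Delta\ge8/(1-2\alpha)^2$. Let $a\to\infty$, and put $h=\lfloor\alpha a\rfloor$. Then

$$\text{every }I\subset L\text{ with }\#I\le h\text{ has at least }2\#I\text{ neighbors.}\tag{5.2}$$

Indeed, if $I$ had fewer, (5.1) applied to $I$ and its neighbor set would give $\Delta<2\alpha\Delta+2\sqrt{2\Delta}$.

Let $K$ be an elementary abelian $2$-group of size $q\in[a^4,2a^4)$. Take
$$X=\mathbb Z_2^L\times K^E\times K,$$
with elements $x=(t,b,z)$. There are two kinds of generators.

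- A *left generator* at $v\in L$ is $(e_v,b,z)$, where $e_v$ is the unit vector, $b$ is supported on the edges at $v$, and $z$ is arbitrary.
- A *right generator* at $v\in R$ is $(0,b,0)$, where $b\neq0$ is supported on the edges at $v$.

Thus $k=aq^{\Delta+1}+a(q^\Delta-1)$, and the proportion of right generators is less than $1/q$.

*Lengths.* Let $H(x)$ be the number of zeros of $t$. We can reach $x$ by using each $v\in L$ once if $t_v=1$ and twice if $t_v=0$. If $t\ne0$, we can instead use each $v$ in the support of $t$ once and each vertex of $R$ at most once. So

$$|x|\le a+H(x)\ \text{ always},\qquad|x|\le2a-H(x)\ \text{ if }t\ne0.\tag{5.3}$$

Since also $|x|\ge a-H(x)$, we have $a\le D\le2a$. The bounds on $n$ and $k$ follow.

Suppose $V\subset L$ consists of the support of $t$ and $j\le h$ further vertices, and that $b_e\ne0$ on every edge at $V$. We claim that

$$|x|\ge\#V+j.\tag{5.4}$$

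A word for $x$ uses each vertex in the support of $t$ at least once. It uses each of the $j$ further vertices an even number of times. Let $I$ be the set of those it does not use. Every neighbor of $I$ must then be used. By (5.2), the length is at least $(\#V-j)+2(j-\#I)+2\#I$, which proves (5.4). Equality holds if, in addition, $V\neq\emptyset$ and $b$ vanishes on all other edges.

One right generator can make any single zero entry of $b$ nonzero. Taking $V=L$ in (5.4) therefore gives

$$|x|\ge a+H(x)-\#\{e:b_e=0\}\qquad\text{if }H(x)\le h.\tag{5.5}$$

*The base chain.* The average of a character over the left generators at $v$ is $0$ or $\pm1$. The left generators generate $X$, so for a nontrivial character this average is at most $0$ for some $v$. The generators at $v$ form a proportion at least $1/(2a)$ of all generators. Hence $\gamma(1)\ge1/(2a)\ge 1/(2D)$.

*Two wells.* Let $\nu(x)=\theta^{a+H(x)}/Z_0$, normalized to be a probability. Under $\nu$, $H$ is binomial with parameters $a$ and $\eta$. By (5.3), $w\ge Z_0\nu$ pointwise. By (5.5) and (5.3),
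$$w\{H=j\}\le\Big(1+\frac1{\theta q}\Big)^{a\Delta}Z_0\,\nu\{H=j\}\qquad(j\le h),$$
$$w\{H=j\}\ge Z_0\,\nu\{H=a-j\}\qquad(j<a).$$
The prefactor in the first line tends to $1$. Since $\eta<\alpha<\frac12$, Hoeffding's inequality gives $c_1>0$ such that, for large $a$,

$$w\{H<h\}=(1+o(1))Z_0,\qquad w\{H=h\}\le e^{-2c_1a}Z_0,\qquad w\{H>h\}\ge(1-o(1))Z_0.\tag{5.6}$$

One step changes $H$ by at most one. Using the indicator of $\{H<h\}$ as a test function gives $\gamma(\theta)\le3e^{-2c_1a}$. Also, $\pi\{H<h\}\le\frac12+o(1)$.

*The first $a^3$ steps.* Define an auxiliary chain on pairs $(V,x)$, started at $(\emptyset,0)$. It proposes a uniform left generator, say at $v$. It accepts with probability one if $v\in V$ and $t_v=0$, and with probability $\theta$ otherwise. On acceptance it adds the generator to $x$ and puts $v$ in $V$. Let $j$ be the number of $v\in V$ with $t_v=0$.

The acceptance rule is the Metropolis rule for the quantity $\#V+j$. By the equality case of (5.4), this chain can be coupled with $M$ started at $0$ until one of the following occurs:

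1. $M$ proposes a right generator;
2. a proposal at $v$ would leave a zero entry on an edge at $v$;
3. $j$ reaches $h$.

During $a^3$ steps, the first two events have total probability at most $a^3(1+\Delta)/q=o(1)$.

For the third, run the auxiliary chain with a rate one Poisson clock. The vertices of $L$ then evolve independently. Each enters $V$ with $t_v=1$, and afterwards flips to $0$ at rate $\theta/a$ and back at rate $1/a$. So at any time it contributes to $j$ with probability at most $\eta$. Hence $\Pr(j\ge h)\le e^{-c_2a}$ at every time, for some $c_2>0$. A Poisson variable of mean $s\geq 1$ equals $s$ with probability at least $1/(3\sqrt s)$. At discrete step $s$ the probability is therefore at most $3\sqrt s\,e^{-c_2a}$, and the sum over $s\le a^3$ is $o(1)$.

After $a^2$ auxiliary steps, $V=L$ except with probability at most $ae^{-\theta a}$. From then on, the complement of $t$ performs the Metropolis chain on the $a$-cube studied by Diaconis and Hanlon. This is a product chain with eigenvalues $1-i(1+\theta)/a$, $0\le i\le a$, and smallest stationary mass $\eta^a$. So it is within $o(1)$ of equilibrium after $a^3-a^2$ further steps, from any state.

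Acceptance does not depend on the $(b,z)$ part of the proposed generator. Thus, given the history of $(V,t)$, the pair $(b,z)$ is uniform once $V=L$. We conclude that

$$\|M^{a^3}(0,\cdot)-\nu\|\to0.\tag{5.7}$$

*Trapping.* Since $w$ is invariant and $\nu\le w/Z_0$, we have $\nu M^s\le w/Z_0$ for all $s$. By (5.6), the chain started from $\nu$ meets $\{H=h\}$ within $e^{c_1a}$ steps with probability $o(1)$. Also $\nu\{H<h\}\to1$.

By (5.7), the chain started at $0$ therefore lies in $\{H<h\}$ at time $a^3+\lfloor e^{c_1a}\rfloor$ with probability $1-o(1)$. Its distance from $\pi$ at that time is at least $\frac12-o(1)$. The distance is nonincreasing in time, so the theorem holds with $c=c_1/2$. $\square$

### 5.2 The sharp exponent.

In section 3, a typical row of lamps can be set cheaply only by traveling in one direction. To imitate this in an abelian group, we need sets whose sums and differences behave very differently. They are supplied by a theorem of Haight (1973), in the form proved by Ruzsa (2016, Lemma 4.1):

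*For every positive integer $j$ and every $\delta>0$, there are $q$ and $P\subset\mathbb Z_q$ such that $P-P=\mathbb Z_q$, while the $j$-fold sumset $jP$ has fewer than $\delta q$ elements.*

**THEOREM 4.** *Fix $0<\theta<1$ and $0<\varepsilon<\frac14$. There is a constant $C$ such that, for every even $D\ge4$, some Cayley graph of an abelian group has diameter $D$, degree $k\le CD$, and*
$$\gamma(1)\ge\frac1{CD^3},\qquad\gamma(\theta)\le2\,\theta^{(\frac12-2\varepsilon)D}.$$

PROOF. Put $a=D/2$, $\Delta=\lceil9/\varepsilon^2\rceil$ and $h=\lceil1/\varepsilon\rceil$. By (5.1),

$$e(I,J)\ge a\qquad\text{whenever }\#I,\#J\ge\varepsilon a.\tag{5.8}$$

Identify both $L$ and $R$ with $\{1,\dots,a\}$. Call the left end of an edge its tail and the right end its head.

Choose $P\subset\mathbb Z_q$ with $P-P=\mathbb Z_q$ and $\#(2hP)\le\theta^2q/4$. After a translation we may assume $0\in P$. Let $S_v\subset\mathbb Z_q^E$ consist of all differences $b'-b''$, where $b'$ and $b''$ have entries in $P$, $b'$ is supported on the edges with tail $v$, and $b''$ is supported on the edges with head $v$. Take
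$$X=\mathbb Z_{4a}\times\mathbb Z_q^E,\qquad\text{with generators }\pm(1,b),\quad b\in S_1\cup\dots\cup S_a.$$
Then $k\le Dq^{2\Delta}$, and $q$ and $\Delta$ do not depend on $D$.

Let $F_t$ be the set of elements with first coordinate $t$, and put $\Omega=q^{\#E}$. Since $P-P=\mathbb Z_q$, we have $S_1+\dots+S_a=\mathbb Z_q^E$. So all of $F_{\pm a}$ has length $a$. As in section 3, the diameter is $2a$, and
$$w(F_a)=\Omega\theta^a,\qquad w(F_{2a})=\Omega\theta^{2a}.$$
The bound on $\gamma(1)$ now follows from $\gamma(1)\ge1/(kD^2)$.

It remains to bound $w(F_0)$. Suppose $(0,b)$ is given by a word of length at most $2(1-2\varepsilon)a$. Assign each letter to one of the sets $S_v$ from which it comes. Let $r_v^+$ and $r_v^-$ count the positive and negative letters assigned to $v$. The word cannot wind around the cycle, so
$$\sum_vr_v^+=\sum_vr_v^-\le(1-2\varepsilon)a.$$
At least $2\varepsilon a$ vertices have $r_v^-=0$, and at most $\varepsilon a$ have $r_v^+>h$. The same holds with the signs reversed. Hence the sets
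$$I=\{v:r_v^-=0,\ r_v^+\le h\},\qquad J=\{v:r_v^+=0,\ r_v^-\le h\}$$
both have size at least $\varepsilon a$. If $e$ has tail $u\in I$ and head $v\in J$, then
$$b_e\in(r_u^++r_v^-)P-(r_u^-+r_v^+)P\subset2hP.$$
By (5.8), at least $a$ coordinates of $b$ are restricted in this way. There are at most $4^a$ choices of $(I,J)$. So at most $4^a(\theta^2/4)^a\Omega=\theta^{2a}\Omega$ elements of $F_0$ have such a word. Therefore
$$w(F_0)\le\Omega\big(\theta^{2a}+\theta^{2(1-2\varepsilon)a}\big).$$

Negation is an automorphism that fixes the root and reverses $t$, so (3.1) applies. It gives $\gamma(\theta)\le\frac32\theta^{(1-4\varepsilon)a}$. $\square$

REMARK. By Theorems 2 and 4, for each fixed $\theta<1$ the infimum of $\liminf\gamma(\theta)^{1/D}$ over sequences of abelian Cayley graphs with $D\to\infty$ and $k=O(D)$ is again $\sqrt\theta$. The proof of Theorem 4 depends on the difference between a generator and its inverse. For $\mathbb Z_2^n$ with polynomially many generators, Theorem 3 shows that the corresponding infimum is less than one. We do not know its value.
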